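\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}

\title{\LARGE \bf Event-triggered moving horizon estimation at arbitrarily low rates for exponentially detectable systems with Lipschitz outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how few measurements a remote estimator needs in order to be robustly globally exponentially stable (RGES). We consider discrete-time nonlinear systems that are exponentially incrementally input/output-to-state stable and have a Lipschitz output map. Each event delivers only the current measurement over an ideal channel. For every sufficiently large $M$, we construct an RGES event-triggered moving horizon estimator that transmits $O(\log M)$ measurements in any $M$ consecutive steps, for disturbances of any size. Its gain is $2^{O(M)}$ and its decay rate does not depend on $M$. A disturbance gain $G$ thus permits a transmission rate $O(\log\log G/\log G)$. For a time-varying scalar Lur'e system, we show that no deterministic scheme improves on this order. We also show that time- and self-triggered RGES estimators can require a fraction of the measurements arbitrarily close to one, and that the Lipschitz condition cannot be omitted. The construction is an existence result and is not computationally efficient.
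\end{abstract}

\section{INTRODUCTION}
Moving horizon estimation (MHE) reconstructs the state of a system by fitting a model trajectory to a window of recent data. For nonlinear systems, its robust stability follows from incremental input/output-to-state stability (i-IOSS), a standard notion of detectability \cite{Knu18,All21,Sch23}. When the estimator is remote and communication is costly, one would like to send only a few measurements and let an event-triggering mechanism (ETM) select them.

Krauss et al. \cite{Kra24} designed an event-triggered MHE (ET-MHE) that is robustly globally exponentially stable (RGES) for exponentially i-IOSS systems. At an event, it transmits a sequence of stored measurements. The subsequent work \cite{Kra25}, which is the closest to ours, obtains RGES with a single measurement per event. The stability theorems of these papers do not limit the number of events, and the savings are assessed by simulation. In fact, both ETMs fire at every step if the disturbance is zero and the initial estimate is exact. This leaves open how large a saving can be \emph{guaranteed}, and at what cost in robustness.

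Related results address different questions. Sample-based detectability \cite{KraSB} is a condition on the system together with the sampling times. The continuous-time observers of \cite{Pet22} have a positive minimum inter-event time and are practically stable. Data-rate theorems \cite{Mat16}, including those that account for the information in event times \cite{Kho16}, let the sensor choose the content of its packets. Here, it can only forward or withhold its current measurement.

This paper answers the question for exponentially i-IOSS systems with a Lipschitz output map and an ideal channel. We assume no smoothness, compactness, or disturbance bound.
\begin{itemize}
\item Every such system admits RGES estimators with an arbitrarily small guaranteed transmission rate. At disturbance gain $G$, the rate is $O(\log\log G/\log G)$ (Theorem~\ref{thm:main}). Without disturbances, $O(\log^2 t)$ measurements up to time $t$ suffice for exponential convergence (Corollary~\ref{cor:free}).
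\item The order $\log\log G/\log G$ is optimal for this class among deterministic schemes (Theorem~\ref{thm:lower}).
\item Event-triggering is essential. For every $\varepsilon>0$, the class contains a system on which every deterministic time- or self-triggered RGES scheme has rate at least $1-\varepsilon$ (Theorem~\ref{thm:sched}).
\end{itemize}
To our knowledge, no earlier result guarantees arbitrarily small rates together with RGES in this generality.

Several ingredients have known origins. Charging each transmission to a loss of probability mass is the idea of the halving algorithm \cite{Lit88}; see \cite{Ram24} for mistake bounds in dynamical systems. Telescoping ratios of ball masses are used in metric decompositions \cite{FRT04}. Information-based triggers appear in \cite{Mar10}, dynamic thresholds in \cite{Gir15}, and the adaptation of an unknown scale in \cite{Bro00}. The new element is a cascade of predictors, each of which trades precision for predictability, together with one triggering rule that serves all of them.

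Section~\ref{sec:setup} formulates the problem, Section~\ref{sec:scheme} constructs the scheme, and Section~\ref{sec:stab} analyzes it. Section~\ref{sec:ex} contains the examples that give the lower bounds.

\subsubsection*{Notation}
We write $\mathbb{I}_{[a,b]}$ and $\mathbb{I}_{\geq a}$ for the integers in $[a,b]$ and $[a,\infty)$. Logarithms have base $2$. We use $\|\cdot\|$ for the Euclidean norm, $\|x\|_P^2=x^\top Px$, and $|\cdot|$ for the maximum norm. The closed $|\cdot|$-ball with center $v$ and radius $\rho$ is $B(v,\rho)$. For a sequence $z$, let $|z|_t=\max_{0\leq j<t}|z_j|$, with $|z|_0=0$. The cardinality of a set $S$ is $\#S$.

\section{Preliminaries and Problem Setup}
\label{sec:setup}
The plant is
\begin{align}
x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,w_t),
\label{eq:sys}
\end{align}
where $x_t\in\mathbb{X}\subseteq\mathbb{R}^n$ and $y_t\in\mathbb{R}^p$. The input $u_t\in\mathbb{U}\subseteq\mathbb{R}^m$ is known to the sensor and the estimator. The unknown $w_t\in\mathbb{W}\subseteq\mathbb{R}^q$ collects disturbances and measurement noise. The sets $\mathbb{X}$ and $\mathbb{W}\ni0$ are closed, $f$ and $h$ are continuous, and $f$ takes values in $\mathbb{X}$. Our detectability condition is that of \cite{Kra24,Kra25}.

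\begin{ass}[Exponential i-IOSS]
\label{ass:ioss}
There are $P_1,P_2,Q,R\succ0$ and $\eta\in(0,1)$ such that any two trajectories of (\ref{eq:sys}) with the same input satisfy, for all $t\geq0$,
\begin{align}
&\|x_t-x'_t\|_{P_1}^2\leq\eta^t\|x_0-x'_0\|_{P_2}^2\nonumber\\
&\quad+\sum_{j=0}^{t-1}\eta^{t-j-1}\big(\|w_j-w'_j\|_Q^2+\|y_j-y'_j\|_R^2\big).
\label{eq:ioss}
\end{align}
\end{ass}

Requiring $Q,R\succ0$ and $\eta>0$ loses no generality, since enlarging them preserves (\ref{eq:ioss}).

\begin{ass}[Lipschitz output]
\label{ass:lip}
There is $L_h\geq0$ such that, for all arguments,
\[
|h(x,u,w)-h(x',u,w')|\leq L_h(\|x-x'\|+\|w-w'\|).
\]
\end{ass}

This holds for linear output maps, and for locally Lipschitz ones if $\mathbb{X},\mathbb{U},\mathbb{W}$ are compact. Combining it with (\ref{eq:ioss}) for $t=1$ gives a constant $L_f\geq1$ with
\begin{align}
\|f(x,u,w)-f(x',u,w')\|\leq L_f(\|x-x'\|+\|w-w'\|).
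\label{eq:Lf}
\end{align}

\begin{defi}[Scheme]
\label{def:scheme}
A \emph{scheme} consists of an ETM and an estimator, both deterministic, which know the initial estimate $\hat x_0\in\mathbb{X}$ and the inputs up to the current time. The ETM chooses $\gamma_t\in\{0,1\}$ from $y_0,\dots,y_t$. If $\gamma_t=1$, then $y_t$ is delivered exactly and without delay. The estimator computes $\hat x_t$ from the pairs $(j,y_j)$ with $j<t$ and $\gamma_j=1$. The scheme is \emph{scheduled} if $\gamma_t$ depends on the outputs only through these pairs.
\end{defi}

Time-triggered and self-triggered schemes are scheduled.

\begin{defi}[RGES, cf. \cite{Knu18}]
A scheme is RGES if there are $C_x,C_w>0$ and $\lambda\in[0,1)$ such that, for all $x_0,\hat x_0\in\mathbb{X}$, all inputs and disturbances, and all $t\geq0$,
\begin{align}
\|x_t-\hat x_t\|\leq C_x\lambda^t\|x_0-\hat x_0\|+C_w\sum_{j=0}^{t-1}\lambda^{t-j-1}\|w_j\|.
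\label{eq:rges}
\end{align}
\end{defi}

A scheme has \emph{gain at most $G$} if $\hat x_0=x_0$ implies $\|x_t-\hat x_t\|\leq G\sup_j\|w_j\|$ for all $t$. In particular, (\ref{eq:rges}) gives gain at most $C_w/(1-\lambda)$. The \emph{rate} of a scheme is the supremum of
\[
\limsup_{t\to\infty}\frac1t\sum_{j=0}^{t-1}\gamma_j
\]
over all initial conditions, inputs, and disturbances. We denote by $r(G)$ the infimum of the rates of RGES schemes with gain at most $G$.

\section{ET-MHE Scheme}
\label{sec:scheme}
Time is divided into blocks of length $M$. During a block, the estimator reconstructs all outputs approximately from the few that it receives. At the end of the block, it applies MHE to this reconstruction. The ETM runs a copy of the estimator, so no feedback channel is needed.

Fix a decay rate $\lambda\in(\sqrt\eta,1)$ and a number $\theta\in(\sqrt\eta,\lambda)$. In block $k$, we use the local time $t\in\mathbb{I}_{[0,M-1]}$ and the scaled outputs
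\[
v_t=\theta^{-t}y_{kM+t}.
\]
For $t\in\mathbb{I}_{[0,M]}$ and \emph{arbitrary} data $z=(z_0,\dots,z_{t-1})\in(\mathbb{R}^p)^t$, consider the nonlinear program (NLP)
\begin{align}
\min_{\xi_0,\omega}\ &\eta^t\|\xi_0-\hat x_{kM}\|_{P_2}^2\nonumber\\
&+\sum_{j=0}^{t-1}\eta^{t-j-1}\big(\|\omega_j\|_Q^2+\|\theta^jz_j-\zeta_j\|_R^2\big)\label{eq:nlp}\\
\text{s.t. }&\xi_0\in\mathbb{X},\quad\omega_j\in\mathbb{W},\quad\xi_{j+1}=f(\xi_j,u_{kM+j},\omega_j),\nonumber\\
&\zeta_j=h(\xi_j,u_{kM+j},\omega_j),\quad j\in\mathbb{I}_{[0,t-1]}.\nonumber
\end{align}
The cost is continuous and coercive on a closed set, so a minimizer exists. The ETM and the estimator select one by the same fixed rule. Let $\Phi_t(z)$ be its terminal state $\xi_t$. For $t<M$, define the output predictor
\[
g_t(z)=\theta^{-t}h(\Phi_t(z),u_{kM+t},0).
\]
The following quantities are used only in the analysis:
\begin{gather*}
e_k=\|x_{kM}-\hat x_{kM}\|,\qquad W_k=\max_{0\leq j<M}\theta^{-j}\|w_{kM+j}\|,\\
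\sigma_k=\max\{e_k,W_k\}.
\end{gather*}
The next bound follows from the usual optimality argument for discounted MHE \cite{Knu18,Sch23}.

\begin{prop}
\label{prop:mhe}
Under Assumptions \ref{ass:ioss} and \ref{ass:lip}, there are $c\geq1$ and $L\in\mathbb{I}_{\geq2}$, independent of $M$ and $k$, such that for all $z\in(\mathbb{R}^p)^t$,
\begin{align}
\|\Phi_t(z)-x_{kM+t}\|&\leq c\theta^t\max\{\sigma_k,|z-v|_t\},&&t\leq M,\label{eq:Phi}\\
|g_t(z)-v_t|&\leq L\max\{\sigma_k,|z-v|_t\},&&t<M.\label{eq:g}
\end{align}
\end{prop}
\begin{proof}
Let $\mu=\max\{\sigma_k,|z-v|_t\}$. The true trajectory is feasible for (\ref{eq:nlp}). Since $\sum_{j<t}\eta^{t-j-1}\theta^{2j}\leq\theta^{2t}/(\theta^2-\eta)$, its cost $J^\circ$ is at most $c_0\theta^{2t}\mu^2$, where
\[
c_0=\lambda_{\max}(P_2)+\frac{\lambda_{\max}(Q)+p\lambda_{\max}(R)}{\theta^2-\eta}.
\]
Apply (\ref{eq:ioss}) to the true and the optimal trajectory. Split the three types of differences at $\hat x_{kM}$, $0$, and $\theta^jz_j$, respectively. With $J^*\leq J^\circ$ denoting the optimal cost, this gives
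\[
\|\Phi_t(z)-x_{kM+t}\|_{P_1}^2\leq2J^*+2J^\circ\leq4c_0\theta^{2t}\mu^2,
\]
which proves (\ref{eq:Phi}). Assumption~\ref{ass:lip} then yields $|g_t(z)-v_t|\leq L_h(c\mu+\sigma_k)$. Hence, any integer $L\geq\max\{2,L_h(c+1)\}$ satisfies (\ref{eq:g}).
\end{proof}

The parameters of the scheme are
\begin{align}
\begin{gathered}
\Lambda=2L+1,\qquad K=\lceil\log(pM\log L)\rceil,\\
H=\Big\lfloor\frac{M\log(\lambda/\theta)}{2K\log\Lambda}\Big\rfloor,\qquad N=\Big\lfloor2+\frac{4M}{H}\Big\rfloor.
\end{gathered}
\label{eq:par}
\end{align}
Choose $M_0\geq2$ such that $H\geq4$ and $cL\leq(\lambda/\theta)^{M/2}$ for all $M\geq M_0$. For such $M$, we have $\Lambda^{KH}\leq(\lambda/\theta)^{M/2}$, and therefore
\begin{align}
cL\Lambda^{KH}\theta^M\leq\lambda^M,\qquad N\leq2+\frac{16K\log\Lambda}{\log(\lambda/\theta)}.
\label{eq:small}
\end{align}

The ETM stores a threshold $d_k$, with $d_0=0$, which the estimator does not know. Each block has two phases, which produce a reconstruction $\tilde v$ of $v$.

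\emph{Phase 1 (fixing the scale).} Both sides set
\[
\tilde v_t=g_t(\tilde v_0,\dots,\tilde v_{t-1}).
\]
The ETM transmits at the first local time $\tau$ at which $|v_\tau-\tilde v_\tau|>d_k$. Both sides then compute
\[
a=|v_\tau-\tilde v_\tau|,
\]
leaving $\tilde v_\tau$ unchanged. By (\ref{eq:g}),
\begin{align}
d_k<a=|\tilde v-v|_{\tau+1}\leq L\max\{\sigma_k,d_k\}.
\label{eq:a}
\end{align}
If there is no such $\tau$, Phase 1 lasts for the whole block.

\emph{Phase 2 (tracking).} For $t\in\mathbb{I}_{[\tau+1,M-1]}$, both sides maintain \emph{layers} $i\in\mathbb{I}_{[0,K]}$ with precisions
\[
\varepsilon_i=a\Lambda^{iH}.
\]
At time $t$, a layer is a finitely supported probability distribution of \emph{particles}. A particle is a sequence $z=(z_0,\dots,z_{t-1})$ together with a radius $\rho$ that never changes. Initially, all particles have $z=(\tilde v_0,\dots,\tilde v_\tau)$. In layer $0$, the radius is $a$. In layer $i\geq1$, it is initially uniform on the $H$ values $\varepsilon_{i-1}\Lambda^l$, $l\in\mathbb{I}_{[0,H-1]}$.

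At time $t$, the layers are extended by an entry $z_t$, in the order $i=0,\dots,K$. We write $\nu_t^i$ for the resulting marginal distribution of $z_t$ in layer $i$.
\begin{itemize}
\item In layer $0$, given $z$, the entry $z_t$ is uniform on the $L^p$ points of
\[
g_t(z)+a\{-(L-1),-(L-3),\dots,L-1\}^p.
\]
\item In layer $i\geq1$, given $(z,\rho)$, the entry $z_t$ has the distribution $\nu_t^{i-1}$ conditioned on $B(g_t(z),(L+1)\rho)$.
\end{itemize}
Throughout, conditioning on a set of probability zero leaves a distribution unchanged. The distributions are computed exactly, so the scheme is deterministic.

The ETM evaluates the \emph{surprises}
\[
s_t^i=-\log\nu_t^i\big(B(v_t,\varepsilon_i)\big),\qquad s_t=\sum_{i=0}^K2^{i-K}s_t^i,
\]
which take values in $[0,\infty]$. It transmits if and only if
\begin{align}
s_t\geq1
\label{eq:etm}
\end{align}
and fewer than $N$ transmissions have occurred in Phase 2 of this block. After a transmission, $\tilde v_t=v_t$, and each layer $i$ is conditioned on $z_t\in B(v_t,\varepsilon_i)$. Otherwise, the extended layers are kept, and $\tilde v_t$ is the vector of the smallest medians of the coordinates of $\nu_t^K$.

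\emph{Updates.} Inside a block, the state is predicted in open loop, i.e., $\hat x_{j+1}=f(\hat x_j,u_j,0)$ if $j+1$ is not a multiple of $M$. At the end of block $k$,
\begin{align}
\hat x_{(k+1)M}=\Phi_M(\tilde v),\quad d_{k+1}=c\theta^M\max\{d_k,|\tilde v-v|_M\}.
\label{eq:upd}
\end{align}

\begin{algorithm}[t]
\caption{Block $k$ of the ET-MHE}
\label{alg}
\begin{algorithmic}[1]
\State Run Phase 1 until the first event or the end of the block.
\State If an event occurred, compute $a$ and initialize the layers.
\For{each remaining time $t$ of the block}
\State Extend the layers $0,\dots,K$.
\If{$s_t\geq1$ and the budget $N$ is not exhausted}
\State Transmit, set $\tilde v_t=v_t$, and condition the layers.
\Else
\State Set $\tilde v_t$ to the coordinatewise median of $\nu_t^K$.
\EndIf
\EndFor
\State Update the estimate and the threshold by (\ref{eq:upd}).
\end{algorithmic}
\end{algorithm}

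Algorithm~\ref{alg} collects these steps. The estimator can carry out its part from the received data alone, since it recognizes $\tau$ as the first event of the block.

\begin{rem}
The ETM never fits a trajectory to untransmitted measurements. Of these, it remembers only $d_k$ and the running maximum of $|\tilde v_t-v_t|$. On the other hand, every particle requires the solution of an NLP, and layer $0$ alone can contain exponentially many particles in $M$. The scheme thus saves communication but not computation.
\end{rem}

\section{Stability Analysis}
\label{sec:stab}
Throughout this section, Assumptions \ref{ass:ioss} and \ref{ass:lip} hold and $M\geq M_0$. The first lemma is the core of the analysis. It shows that the budget is sufficient whenever the scale $a$ is large enough.

\begin{lem}
\label{lem:core}
If block $k$ contains an event and $\sigma_k\leq a$, then $|\tilde v-v|_M\leq\Lambda^{KH}a$.
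\end{lem}
\begin{proof}
We first analyze Phase 2 without the budget. Let $S$ be the set of its transmission times. Sums and products over $t$ range over $\mathbb{I}_{[\tau+1,M-1]}$ unless indicated otherwise.

Call a particle $(z,\rho)$ of length $t$ \emph{good} if $|z-v|_t\leq\rho$. By (\ref{eq:a}), all particles are initially good. Since $\sigma_k\leq a\leq\rho$, inequality (\ref{eq:g}) shows that a good particle satisfies
\begin{align}
|g_t(z)-v_t|\leq L\rho.
\label{eq:good}
\end{align}

\emph{Step 1: good particles persist.} In layer $0$, the $L^p$ possible extensions form an $a$-net of $B(g_t(z),La)$. By (\ref{eq:good}), a good particle therefore remains good with probability at least $L^{-p}$.

For layer $i\geq1$, write $m_t^{i-1}(\rho)=\nu_t^{i-1}(B(v_t,\rho))$. For a good particle, (\ref{eq:good}) implies
\[
B(v_t,\rho)\subseteq B(g_t(z),(L+1)\rho)\subseteq B(v_t,\Lambda\rho).
\]
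If $s_t^{i-1}<\infty$, then $m_t^{i-1}(\rho)>0$ because $\rho\geq\varepsilon_{i-1}$. In that case, the particle remains good with probability at least
\begin{align}
m_t^{i-1}(\rho)\big/m_t^{i-1}(\Lambda\rho)>0.
\label{eq:ratio}
\end{align}

In every layer $i$, all radii are at most $\varepsilon_i$. A good extended particle thus has $z_t\in B(v_t,\varepsilon_i)$ and survives the conditioning at a transmission. By induction on $t$, and on $i$ for fixed $t$, the good particles of each radius have positive mass and all $s_t^i$ are finite. Moreover, at each $t\in S$, conditioning multiplies the mass of the good particles in layer $i$ by exactly $2^{s_t^i}$.

\emph{Step 2: transmitted surprise is limited.} Let $A_i=\sum_{t\in S}s_t^i$. The final mass of the good particles in layer $0$ is at least $L^{-pM}2^{A_0}$ and at most one. Hence,
\begin{align}
A_0\leq pM\log L\leq2^K.
\label{eq:A0}
\end{align}
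For layer $i\geq1$, we use (\ref{eq:ratio}) and sum over the $H$ radii. The inequality of arithmetic and geometric means then gives
\begin{align*}
1&\geq2^{A_i}\,\frac1H\sum_{l=0}^{H-1}\prod_t\frac{m_t^{i-1}(\varepsilon_{i-1}\Lambda^l)}{m_t^{i-1}(\varepsilon_{i-1}\Lambda^{l+1})}\\
&\geq2^{A_i}\prod_t\Big(\frac{m_t^{i-1}(\varepsilon_{i-1})}{m_t^{i-1}(\varepsilon_i)}\Big)^{1/H}\geq2^{A_i}\prod_t2^{-s_t^{i-1}/H},
\end{align*}
where the product over $l$ telescopes. Consequently,
\begin{align}
A_i\leq\frac1H\sum_ts_t^{i-1},\qquad i\in\mathbb{I}_{[1,K]}.
\label{eq:Ai}
\end{align}

\emph{Step 3: counting the events.} Let
\[
A=\sum_{t\in S}s_t=\sum_{i=0}^K2^{i-K}A_i.
\]
Since $s_t<1$ for $t\notin S$, we have $\sum_ts_t\leq A+M$. By (\ref{eq:A0}) and (\ref{eq:Ai}),
\[
A\leq1+\frac2H\sum_t\sum_{i=1}^K2^{i-1-K}s_t^{i-1}\leq1+\frac2H(A+M).
\]
As $A$ is finite and $H\geq4$, this yields $A\leq2+4M/H$. Each $t\in S$ contributes at least one to $A$, so $\#S\leq N$. The budget therefore never blocks a transmission, and the runs with and without it coincide.

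\emph{Step 4: accuracy.} The error $|\tilde v_t-v_t|$ is at most $a$ for $t\leq\tau$ and zero for $t\in S$. At every other time, $s_t^K\leq s_t<1$, which means that $\nu_t^K(B(v_t,\varepsilon_K))>1/2$. Every median of every coordinate of $\nu_t^K$ then lies within $\varepsilon_K=\Lambda^{KH}a$ of the corresponding coordinate of $v_t$.
\end{proof}

If the scale is too small, the budget may run out. The error is still bounded in that case.

\begin{lem}
\label{lem:crude}
If block $k$ contains an event, then $|\tilde v-v|_M\leq(2L)^M\max\{\sigma_k,a\}$.
\end{lem}
\begin{proof}
Let $\mu=\max\{\sigma_k,a\}$. We claim that every particle of length $t$ in layer $0$ satisfies $|z-v|_t\leq(2L)^t\mu$. For $t=\tau+1$, this follows from (\ref{eq:a}). If it holds at time $t$, then (\ref{eq:g}) gives
\[
|z_t-v_t|\leq L(2L)^t\mu+La\leq(2L)^{t+1}\mu
\]
for every extension. Conditioning creates no new particles, so the claim follows.

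The support of $\nu_t^K$ is contained in that of $\nu_t^0$, and hence in the cube $B(v_t,(2L)^M\mu)$. This cube then also contains the coordinatewise median. At transmission times of Phase 2 the error is zero, and in Phase 1 it is at most $a$.
\end{proof}

\begin{thm}[RGES at arbitrarily low rates]
\label{thm:main}
Let Assumptions \ref{ass:ioss} and \ref{ass:lip} hold and let $\lambda\in(\sqrt\eta,1)$. There are $C>0$ and $M_0$ such that, for every integer $M\geq M_0$, the scheme of Section~\ref{sec:scheme} has the following properties.
\begin{enumerate}
\item For all initial conditions, inputs, and disturbances, it transmits at most $C\log M$ measurements in any $M$ consecutive steps.
\item It satisfies (\ref{eq:rges}) with decay rate $\lambda$ and $C_x=C_w=2^{CM}$.
\end{enumerate}
In particular, $r(G)=O(\log\log G/\log G)$ as $G\to\infty$.
\end{thm}
\begin{proof}
A block contains at most $N+1$ events, and $M$ consecutive steps meet at most two blocks. Since $K=O(\log M)$, the first property follows from (\ref{eq:small}).

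For the second property, let $E_k=|\tilde v-v|_M$ in block $k$, and define
\[
b_0=e_0,\qquad\beta_k=\max\{b_k,W_k\},\qquad b_{k+1}=c\theta^M\beta_k.
\]
By (\ref{eq:Phi}), $e_{k+1}\leq c\theta^M\max\{e_k,W_k,E_k\}$. Induction and (\ref{eq:upd}) therefore give
\begin{align}
e_k\leq\max\{d_k,b_k\},\qquad\sigma_k\leq\max\{d_k,\beta_k\}.
\label{eq:edb}
\end{align}
Set $\Gamma=(2L)^M$. There are three cases.
\begin{itemize}
\item If block $k$ contains no event, then $E_k\leq d_k$.
\item If it contains an event and $\beta_k\leq d_k$, then (\ref{eq:a}) and (\ref{eq:edb}) give $\sigma_k\leq d_k<a\leq Ld_k$. By Lemma~\ref{lem:core}, $E_k\leq L\Lambda^{KH}d_k$.
\item If it contains an event and $\beta_k>d_k$, then $\max\{\sigma_k,a\}\leq L\beta_k$. By Lemma~\ref{lem:crude}, $E_k\leq L\Gamma\beta_k$.
\end{itemize}
In all cases, (\ref{eq:small}) and (\ref{eq:upd}) imply
\begin{align}
d_{k+1}\leq\lambda^M\max\{d_k,\Gamma\beta_k\},\qquad b_{k+1}\leq\lambda^M\beta_k.
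\label{eq:rec}
\end{align}
Thus, $V_k=\max\{d_k,\Gamma b_k\}$ satisfies $e_k\leq V_k$, $V_0=\Gamma e_0$, and
\[
V_{k+1}\leq\lambda^M\max\{V_k,\Gamma W_k\}.
\]
For a time $j$ in a block $l<k$, we have $\lambda^{(k-l)M}\leq\lambda^{kM-j-1}$. Iterating the last inequality and using the definition of $W_l$, we obtain
\[
e_k\leq\Gamma\lambda^{kM}e_0+\Gamma\theta^{-M}\sum_{j=0}^{kM-1}\lambda^{kM-j-1}\|w_j\|.
\]
For $kM\leq t<(k+1)M$, the open-loop prediction and (\ref{eq:Lf}) give
\begin{align}
\|x_t-\hat x_t\|\leq L_f^M\Big(e_k+\sum_{j=kM}^{t-1}\|w_j\|\Big).
\label{eq:ol}
\end{align}
Since $\lambda^{t-kM}\geq\lambda^M$, the last two estimates prove (\ref{eq:rges}) with $C_x=C_w=(2LL_f/(\theta\lambda))^M$. This is at most $2^{CM}$ for a suitable $C$.

Finally, for large $G$, take $M=\lfloor C^{-1}\log((1-\lambda)G)\rfloor$. The scheme then has gain at most $G$ and rate at most $C\log M/M$.
\end{proof}

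Without disturbances, the blocks can be allowed to grow.

\begin{cor}
\label{cor:free}
Under Assumptions \ref{ass:ioss} and \ref{ass:lip}, there are a scheme and constants $C'>0$, $\lambda'\in(0,1)$ with the following property. If $w\equiv0$, then $\|x_t-\hat x_t\|\leq C'(\lambda')^t\|x_0-\hat x_0\|$ for all $t$, and at most $C'\log^2t$ measurements are transmitted before time $t$, for all $t\geq2$.
\end{cor}
\begin{proof}
Choose $\delta>0$ such that $\lambda'=\lambda(2LL_f/\lambda)^\delta<1$. Let block $k$ start at time $t_k$, with $t_0=0$, and have length $M_k=\max\{M_0,\lceil\delta t_k\rceil\}$. Use the parameters (\ref{eq:par}) for that length.

Inequalities (\ref{eq:edb}), (\ref{eq:rec}), and (\ref{eq:ol}) hold in each block, with $W_k=0$. Since $M_k$ is nondecreasing, induction gives $b_k\leq\lambda^{t_k}e_0$ and $d_k\leq(2L)^{M_k}\lambda^{t_k}e_0$. For $t$ in block $k$, it follows that
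\[
\|x_t-\hat x_t\|\leq(2LL_f/\lambda)^{M_k}\lambda^te_0.
\]
As $M_k\leq M_0+\delta t$, the error bound follows. Moreover, $t_{k+1}\geq(1+\delta)t_k$. Hence, $O(\log t)$ blocks start before time $t$, and each contains $O(\log t)$ events.
\end{proof}

\section{Examples and Lower Bounds}
\label{sec:ex}
All examples in this section are scalar, have $\mathbb{X}=\mathbb{W}=\mathbb{R}$, and are of the form
\begin{align}
x_{t+1}=\psi(x_t)+\kappa y_t+w_t,\qquad y_t=h(x_t,u_t),
\label{eq:lure}
\end{align}
where $\psi$ has Lipschitz constant at most $1/2$. Any two trajectories satisfy
\[
|x_{t+1}-x'_{t+1}|^2\leq\tfrac12|x_t-x'_t|^2+4|w_t-w'_t|^2+4\kappa^2|y_t-y'_t|^2,
\]
so Assumption~\ref{ass:ioss} holds for every $h$.

For the linear system $x_{t+1}=2x_t+w_t$, $y_t=x_t$, periodic transmission already gives $r(G)=O(1/\log G)$. We now show that the additional factor $\log\log G$ in Theorem~\ref{thm:main} cannot be removed in general.

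Let $\varphi_u$, $u\in\mathbb{U}=\mathbb{I}_{\geq0}$, enumerate the $2$-Lipschitz functions that interpolate finitely many points of $\mathbb{Q}^2$ affinely and are constant to the left and right of them. Consider the Lur'e system with known time-varying nonlinearity
\begin{align}
x_{t+1}=\tfrac12x_t+\tfrac{15}{2}y_t+w_t,\qquad y_t=\varphi_{u_t}(x_t).
\label{eq:hard}
\end{align}

\begin{thm}[Optimality of the rate]
\label{thm:lower}
System (\ref{eq:hard}) satisfies Assumptions \ref{ass:ioss} and \ref{ass:lip}. For all sufficiently large $G$, every scheme for it with gain at most $G$ has rate at least
\[
\frac{\log\log G}{13\log G}.
\]
Hence, $r(G)=\Theta(\log\log G/\log G)$ for this system.
\end{thm}
\begin{proof}
Assumption~\ref{ass:lip} holds with $L_h=2$. For the lower bound, we store many binary digits in the state, such that any small set of measurements misses many of them.

\emph{Step 1: the digits.} Let $\ell=\lfloor\frac13\log\log G\rfloor$, and let $T$ be the smallest multiple of $2\ell$ with $T\geq2\log G$. Set
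\[
D=\lfloor\ell\log(T+1)\rfloor+1,\qquad I=D\binom{2\ell}{\ell}.
\]
Since $I\leq D(\log G)^{2/3}$ and $D=O((\log\log G)^2)$, for large $G$ we have
\begin{align}
(4\ell+2)I\leq\log G-2.
\label{eq:room}
\end{align}
Assign to each $i\in\mathbb{I}_{[1,I]}$ an $\ell$-element subset of $\mathbb{I}_{[0,2\ell-1]}$, using each such subset exactly $D$ times. Digit $i$ is \emph{active} at step $j$ if $j\bmod2\ell$ lies in its subset. Define
\[
\alpha_{i,0}=2^{-(4\ell+2)i},\quad
\alpha_{i,j+1}=\begin{cases}8\alpha_{i,j},&i\text{ active at }j,\\ \alpha_{i,j}/2,&\text{otherwise.}\end{cases}
\]
Each step changes $\log\alpha_{i,j}-j$ by $\pm2$, and each sign occurs $\ell$ times per period. Therefore,
\[
|\log(\alpha_{i,j}/\alpha_{i,0})-j|\leq2\ell,\qquad\alpha_{i,T}=2^T\alpha_{i,0}.
\]
In particular, $\alpha_{i+1,j}\leq\alpha_{i,j}/4$. For $b\in\{0,1\}^I$, let
\[
X_j(b)=\sum_{i=1}^Ib_i\alpha_{i,j},\qquad Y_j(b)=\sum_{i\text{ active at }j}b_i\alpha_{i,j}.
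\]
Then $X_{j+1}(b)=\frac12X_j(b)+\frac{15}2Y_j(b)$. If $b$ and $b'$ first differ at index $i$, a geometric series gives
\begin{align}
\begin{aligned}
|X_j(b)-X_j(b')|&\geq\tfrac23\alpha_{i,j},\\
|Y_j(b)-Y_j(b')|&\leq\tfrac43\alpha_{i,j}.
\end{aligned}
\label{eq:sep}
\end{align}
Hence, for each $j$ there is an input value $u^j$ with $\varphi_{u^j}(X_j(b))=Y_j(b)$ for all $b$. By (\ref{eq:room}) and (\ref{eq:sep}), distinct $b,b'$ also satisfy
\begin{align}
|X_T(b)-X_T(b')|\geq\tfrac23\,2^{T-(4\ell+2)I}>2G.
\label{eq:far}
\end{align}

\emph{Step 2: a cycle.} Starting from $x=0$, consider the following $2T+2$ steps.
\begin{enumerate}
\item One step with $\varphi=0$ and $w=X_0(b)$.
\item $T$ steps with inputs $u^0,\dots,u^{T-1}$ and $w=0$. The outputs are $Y_j(b)$, and the state reaches $X_T(b)=2^TX_0(b)$.
\item $T$ steps with $\varphi=0$ and $w=0$.
\item One step with $\varphi=0$ and $w=-X_0(b)/2$.
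\end{enumerate}
The cycle ends at $x=0$, its inputs do not depend on $b$, and $|w|\leq1$ throughout. We start from $x_0=\hat x_0=0$ and repeat the cycle, choosing $b$ anew each time.

\emph{Step 3: counting.} Fix all previous cycles. The outputs before part 2) of the current cycle do not depend on $b$, and neither do the transmissions. Suppose that, for every $b$, at most $\ell$ outputs are transmitted in part 2). Then there are at most $(T+1)^\ell$ possible sets $S$ of transmission times in that part.

For each such $S$, some $\ell$-element set of residues modulo $2\ell$ is disjoint from the residues of $S$. Thus, at least $D$ digits are inactive at all times in $S$, and $(Y_j(b))_{j\in S}$ takes at most $2^{I-D}$ values. The estimator therefore sees at most
\[
(T+1)^\ell\,2^{I-D}<2^I
\]
different data sets. Two distinct vectors $b,b'$ thus lead to the same estimate of the state reached in part 2). By (\ref{eq:far}), one of the two errors exceeds $G$, which is a contradiction.

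In every cycle, some $b$ therefore forces at least $\ell+1$ transmissions. For large $G$, the rate is at least
\[
\frac{\ell+1}{2T+2}\geq\frac{\log\log G}{3(4\log G+4\ell+2)}\geq\frac{\log\log G}{13\log G}.
\]
The matching upper bound is given by Theorem~\ref{thm:main}.
\end{proof}

The ETM of Section~\ref{sec:scheme} inspects a measurement before deciding whether to send it, so the absence of an event is informative. The next result shows that Theorem~\ref{thm:main} fails for scheduled schemes, however large a gain is accepted.

\begin{thm}[Scheduled schemes]
\label{thm:sched}
For every $\varepsilon>0$, there is a time-invariant scalar system without input that satisfies Assumptions \ref{ass:ioss} and \ref{ass:lip} and for which every scheduled RGES scheme has rate at least $1-\varepsilon$.
\end{thm}
\begin{proof}
Choose an integer $\ell\geq1/\varepsilon$. In (\ref{eq:lure}), take $\kappa=1$, and let $\psi$ and $h$ interpolate the following values affinely on $[1,10]$:
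\[
\begin{array}{c|ccccc}
x&1&2&3&4&10\\\hline
\psi(x)&0.1&0.4&0&0&1\\
h(x)&0&0&10^\ell&4\cdot10^\ell&0
\end{array}
\]
Extend them to $x>0$ by $\psi(10x)=10\psi(x)$ and $h(10x)=10h(x)$, and by zero to $x\leq0$. Then $h$ is Lipschitz and $\psi$ has Lipschitz constant $0.4$. For every integer $i$, the map $F=\psi+h$ satisfies
\begin{align*}
F(10^i[1,2])&=10^{i-1}[1,4],\\
F(10^i[3,4])&=10^{i+\ell}[1,4],
\end{align*}
and $h$ vanishes on $10^i[1,2]$.

Run a scheduled RGES scheme with $x_0=\hat x_0=0$ and $w\equiv0$. By (\ref{eq:rges}), $\hat x_t=0$ for all $t$. Let $S$ be the set of transmission times of this run, and define
\[
N_t=\#(S\cap[0,t)),\qquad i_t=\ell t-(\ell+1)N_t.
\]
Let $Z_t=10^{i_t}[1,2]$ if $t\in S$, and $Z_t=10^{i_t}[3,4]$ otherwise. Then $F(Z_t)\supseteq Z_{t+1}$. Hence, the sets
\[
\{x:F^j(x)\in Z_j\text{ for all }j\in\mathbb{I}_{[0,t]}\}
\]
are nonempty, compact, and nested. A point in their intersection generates a disturbance-free trajectory with $x_t\in Z_t$ for all $t$.

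Along this trajectory, $y_t=0$ for all $t\in S$. By induction, the scheme with $\hat x_0=0$ transmits at the same times and receives the same data as in the first run. It thus again produces $\hat x_t=0$. Now (\ref{eq:rges}) gives $10^{i_t}\leq x_t\leq4C_x$, so $i_t$ is bounded above. Consequently,
\[
\liminf_{t\to\infty}\frac{N_t}{t}\geq\frac{\ell}{\ell+1}\geq1-\varepsilon,
\]
which proves the claim.
\end{proof}

Finally, Assumption~\ref{ass:ioss} alone does not allow any guaranteed saving, even if the output map is analytic.

\begin{prop}
The system $x_{t+1}=y_t+w_t$, $y_t=2x_t\sin x_t$ satisfies Assumption~\ref{ass:ioss}, and every scheme for it with finite gain has rate one.
\end{prop}
\begin{proof}
The system is of the form (\ref{eq:lure}). Suppose the gain is at most $G$, and choose $x_0=\hat x_0$ such that $y_0\geq4\pi(G+1)$.

If $y_{t-1}\geq4\pi(G+1)$, one choice of $w_{t-1}\in[0,2\pi)$ gives $\sin x_t=1$, and hence $y_t\geq2y_{t-1}$. Another gives $\sin x_t=1/2$, and hence $y_{t-1}\leq y_t<y_{t-1}+2\pi$. These two values of $y_t$ differ by more than $4\pi G$.

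Suppose neither value were transmitted. Continuing with zero disturbances, the same $\hat x_{t+1}$ would then have to lie within $2\pi G$ of both values of $x_{t+1}=y_t$, which is impossible. We select a choice that causes a transmission. Since again $y_t\geq4\pi(G+1)$, this can be repeated for all $t\geq1$.
\end{proof}

\section{Conclusion}
For exponentially i-IOSS systems with a Lipschitz output map and an ideal channel, event-triggering preserves RGES under an arbitrarily small hard bound on the fraction of transmitted measurements. At disturbance gain $G$, a fraction of order $\log\log G/\log G$ always suffices. For some systems in this class, no deterministic scheme achieves a smaller order, and for some, time- and self-triggered schemes need nearly all measurements. The scheme that attains the bound is computationally prohibitive. Whether the same guarantee can be obtained with a number of NLP solutions that is polynomial in the horizon remains open.

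\end{document}
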